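# Sparsity Pattern Recovery in $p$ Passes: The Exact Sampling Rate with Gaussian Samples and Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum correlation estimator approximately recovers the support of a sparse signal while reading each sample once and storing a single vector. Reeves and Gastpar determined how many samples it needs. We determine how many are needed by the *best* estimator that reads the samples $p$ times, in a fixed order, and stores $o(n^2)$ bits, where $n$ is the signal dimension. The setting is linear sparsity, Gaussian sampling vectors and noise, and a known limiting distribution of coefficient magnitudes with finite power. The answer is exact for every fixed $p$ and signal-to-noise ratio. It is strictly below the maximum correlation rate even for $p=1$, and a simple estimator with $O(n\log n)$ bits of memory attains every larger rate.

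## 1 Introduction

Suppose that a vector $\mathbf x\in\mathbb R^n$ with $k$ non-zero elements is observed through the noisy samples

$$y_i=\langle\phi_i,\mathbf x\rangle+w_i,\qquad i=1,\dots,m,\tag{1}$$

and that we wish to locate the non-zero elements. If $k$ is proportional to $n$ and the signal-to-noise ratio (SNR) is fixed, then $O(n)$ samples do not suffice for perfect recovery [2], [3]. One therefore tolerates a fraction $\alpha$ of errors and asks for the smallest sampling rate $\rho=m/n$.

Reeves and Gastpar [1] answered this question for the *maximum correlation* (MC) estimator of Fletcher, Rangan and Goyal [2]. Later they obtained lower rates for other estimators [3], including approximate message passing (AMP) [4], [5]. Those estimators return to the samples many times, whereas MC uses each sample once and discards it. This leaves open how much of the gap is the price of limited access to the data, and how much is a defect of MC.

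Two lines of work bear on the question. The first studies particular algorithms. Rossi, Kabashima and Inoue [6] and Manoel et al. [7] analyzed one-pass Bayesian schemes that carry a factorized posterior from one sample or batch to the next. Celentano, Montanari and Wu [8] showed that AMP is optimal, iteration by iteration, within a class of first order methods.

The second line gives lower bounds for arbitrary algorithms with limited memory [9], [10]. For one-pass regression to accuracy $\epsilon$ with subquadratic memory, Sharan, Sidford and Valiant [11] showed that order $n\log\log(1/\epsilon)$ samples are needed. A recent preprint [12] raises this to order $n\log(1/\epsilon)$. These are scaling results and do not determine a sampling rate.

This paper gives the exact rate for every fixed number of passes (Table 1). The one-pass curve is the one that arises for the online schemes in [6], [7]. To our knowledge, the matching converse is new for every $p\ge1$, as is the formula for $p\ge2$. The converse places no limit on computation.

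| Estimator | Passes | Equivalent scalar SNR | Shown to be optimal among |
|---|---|---|---|
| MC [1] | 1 | $\rho\lambda(0)$ | – |
| AMP [3], [8] | $p$ | $p$ iterations of $\gamma\mapsto\rho\lambda(\gamma)$ from $0$ | first order methods with $p$ full iterations |
| This paper | $p$ | $\Gamma_\rho(p)$, strictly larger than both | all $p$-pass estimators with $o(n^2)$ bits |

Table 1: Results for $k=\Theta(n)$. The functions $\lambda$ and $\Gamma_\rho$ are defined in (3) and (8).

## 2 Problem Formulation

### 2.1 Notation

Vectors and matrices are bold, index sets are underlined, and logarithms are natural. The variable $Z$ is standard normal, $Q(t)=\mathbb P(Z>t)$, and $G(\mu,t)=\mathbb P(|\mu+Z|\le t)$. We write $H_b$ for binary entropy and $D(\cdot\|\cdot)$ for relative entropy. For random vectors, $\mathbf a\approx\mathbf b$ means that $\|\mathbf a-\mathbf b\|/\sqrt n\to0$ in probability.

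### 2.2 Sampling Rate and Distortion

We use the model of [1]. The samples are $\mathbf Y=\mathbf A\mathbf x+\mathbf W$, where $\mathbf A$ has i.i.d. $\mathcal N(0,1/n)$ entries and $\mathbf W\sim\mathcal N(0,\mathbf I)$. The support $\underline K$ is uniform over the sets of size $k$, and the signal, matrix and noise are independent. We let $k/n\to\Omega\in(0,1)$ and $m/n\to\rho\in(0,\infty)$. An estimate $\hat{\underline K}$ has error probability

$$P_e^{(n)}(\alpha)=\mathbb P\Big(\max\big(|\underline K\setminus\hat{\underline K}|,\,|\hat{\underline K}\setminus\underline K|\big)>\alpha k\Big).$$

We take $0<\alpha<1-\Omega$, since guessing attains any distortion above $1-\Omega$.

Fix a distribution function $F$ with $F(0)=0$ and mean $P<\infty$. The non-zero values $s_1,\dots,s_k$ of $\mathbf x$ are the *sparsity coefficients*. A sequence of coefficient vectors is *admissible* if the empirical distribution of the $s_i^2$ converges to $F$ and their average converges to $P$. The signs are arbitrary, and $\mathsf{SNR}=\Omega P$.

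Let $X$ equal zero with probability $1-\Omega$, and otherwise be symmetric with $X^2\sim F$. For the scalar channel $\sqrt\gamma X+Z$, define

$$I(\gamma)=I(X;\sqrt\gamma X+Z),\qquad \mathsf{mmse}(\gamma)=\mathbb E\big(X-\mathbb E[X\mid\sqrt\gamma X+Z]\big)^2,\tag{2}$$

$$\lambda(\gamma)=\frac1{1+\mathsf{mmse}(\gamma)}.\tag{3}$$

Let $\gamma_\alpha$ be the solution of

$$\int G\big(\sqrt{\gamma_\alpha u},\,t_\alpha\big)\,dF(u)=\alpha,\qquad t_\alpha=Q^{-1}\Big(\frac{\alpha\Omega}{2(1-\Omega)}\Big).\tag{4}$$

It exists and is unique because the integral decreases strictly from a value above $\alpha$ to zero. In this notation, Theorem 1 of [1] reads

$$\rho_{MC}(\alpha)=(1+\Omega P)\gamma_\alpha.\tag{5}$$

### 2.3 Estimators

A *$p$-pass estimator with $b$ bits of memory* reads the pairs $(\phi_1,y_1),\dots,(\phi_m,y_m)$ in this order $p$ times. After each pair it replaces its $b$-bit state by an arbitrary measurable function of that state and that pair. The function may depend on the time, on the model parameters including $F$, and on a random seed that is not charged to memory. The estimate is computed from the final state and the seed.

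The pair $(\rho,\alpha)$ is *achievable in $p$ passes* if some sequence of such estimators with $b=o(n^2)$ has $P_e^{(n)}(\alpha)\to0$ for every admissible sequence. The *sampling rate function* $\rho_p(\alpha)$ is the infimum of these rates.

The MC estimator returns the indices of the $k$ entries of $\mathbf A^T\mathbf Y$ that are largest in magnitude. We use the following extension, which we call *sequential maximum correlation* (SMC).

Split the samples into $J$ consecutive blocks whose sizes differ by at most one. Write $\ell$ for the size of a block and $\delta=\rho/J$. Steps $t=1,\dots,T=pJ$ visit the blocks cyclically, and $\mathbf A_t,\mathbf Y_t,\mathbf W_t$ refer to the block visited at step $t$. Let $\eta(u;\gamma)=\mathbb E[X\mid\gamma X+\sqrt\gamma Z=u]$ act elementwise. With all quantities of non-positive index equal to zero, set

$$e_t=\mathsf{mmse}(\gamma_{t-1}),\qquad\lambda_t=\frac1{1+e_t},\qquad\gamma_t=\delta\sum_{i=t-J+1}^t\lambda_i,\tag{6}$$

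$$\begin{aligned}\boldsymbol\mu_t&=\eta(\mathbf u_{t-1};\gamma_{t-1}),\\ \mathbf r_t&=\mathbf Y_t-\mathbf A_t\boldsymbol\mu_t+e_t\lambda_{t-J}\mathbf r_{t-J},\\ \mathbf u_t&=\sum_{i=t-J+1}^t\lambda_i\big(\mathbf A_i^T\mathbf r_i+\delta\boldsymbol\mu_i\big).\end{aligned}\tag{7}$$

The estimate consists of the indices of the $k$ entries of $\mathbf u_T$ that are largest in magnitude.

Both $\mathbf r_t$ and $\mathbf A_t^T\mathbf r_t$ can be formed one sample at a time. For fixed $p$ and $J$, SMC therefore stores $O(n)$ numbers and uses $O(mn)$ arithmetic operations and $O(n)$ evaluations of $\eta$. It is AMP with a serial schedule: $J=1$ gives $p$ iterations of ordinary AMP, and $J=p=1$ gives MC. Unlike MC, it requires $F$.

## 3 Results

The effect of repeated passes is described by the solution $\Gamma_\rho$ of

$$\Gamma_\rho(\tau)=\rho\int_{\max(\tau-1,0)}^{\tau}\frac{d\sigma}{1+\mathsf{mmse}(\Gamma_\rho(\sigma))},\qquad\tau\ge0.\tag{8}$$

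Here time is measured in passes. Each sample contributes according to the interference that remained when it was last read.

**Theorem 1.** *Under the assumptions of Section 2.2, and for each integer $p\ge1$, the rate $\rho_p(\alpha)$ is the unique solution $\rho$ of*

$$\int G\left(\sqrt{\Gamma_\rho(p)\,u},\;Q^{-1}\Big(\frac{\alpha\Omega}{2(1-\Omega)}\Big)\right)dF(u)=\alpha.\tag{9}$$

*More precisely:*

*(a) If $\Gamma_\rho(p)>\gamma_\alpha$, then SMC with a sufficiently large fixed $J$ and $O(n\log n)$ bits of memory has $P_e^{(n)}(\alpha)\to0$ for every admissible sequence.*

*(b) If $\Gamma_\rho(p)<\gamma_\alpha$ and the coefficients are i.i.d. and symmetric with $s_i^2\sim F$, then every sequence of $p$-pass estimators with $o(n^2)$ bits of memory has $P_e^{(n)}(\alpha)\to1$.*

Equation (9) is the equation of [1] with $\rho/(1+\Omega P)$ replaced by the larger quantity $\Gamma_\rho(p)$. The theorem also shows that raising the memory from order $n\log n$ to any $o(n^2)$ does not lower the sampling rate. For a single pass the solution is explicit.

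**Corollary 1** (One Pass)**.** *Under the same assumptions,*

$$\rho_1(\alpha)=\gamma_\alpha+2I(\gamma_\alpha)\;\le\;\gamma_\alpha+\log(1+\Omega P\gamma_\alpha)\;<\;\gamma_\alpha+\Omega P\gamma_\alpha=\rho_{MC}(\alpha).$$

If the coefficients are rescaled, then $\gamma_\alpha$ is proportional to $1/\mathsf{SNR}$ and $I(\gamma_\alpha)$ does not change. The floor at high SNR that was observed for MC in [1] is thus shared by all one-pass estimators with subquadratic memory. Its lowest possible height is $2I(\gamma_\alpha)$.

**Corollary 2** (Gaussian Sparsity Coefficients)**.** *Let the coefficients be i.i.d. $\mathcal N(0,P)$ and put $\Lambda=\big(t_\alpha/Q^{-1}(\frac{1-\alpha}2)\big)^2$. Then*

$$0\;\le\;\rho_1(\alpha)-\Omega\Big(\frac{\Lambda-1}{\mathsf{SNR}}+\log\Lambda\Big)\;\le\;2H_b(\Omega),\qquad\text{whereas}\qquad\rho_{MC}(\alpha)=\Omega\Big(\frac{\Lambda-1}{\mathsf{SNR}}+\Lambda-1\Big).$$

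The last corollary places these rates relative to AMP.

**Corollary 3** (Several Passes)**.** *Under the assumptions of Theorem 1, let $\gamma^{(0)}=0$ and $\gamma^{(j)}=\rho\lambda(\gamma^{(j-1)})$. Then $\Gamma_\rho(p)>\gamma^{(p)}$ for every $p\ge1$. Moreover, $\rho_p(\alpha)$ is strictly decreasing in $p$, and*

$$\lim_{p\to\infty}\rho_p(\alpha)=\max_{0\le\gamma\le\gamma_\alpha}\gamma\big(1+\mathsf{mmse}(\gamma)\big).\tag{10}$$

Running one AMP iteration per pass is therefore never optimal. The limit (10) is the rate of AMP with unlimited iterations [3, Theorem 6], and no fixed number of passes attains it with subquadratic memory.

## 4 Illustration of Results

Table 2 evaluates Corollary 2 at the sparsity rate $\Omega=10^{-4}$ used in [1].

| Distortion $\alpha$ | MC | Best one-pass estimator |
|---|---|---|
| $0.2$ | $282$ | at most $26.1$ |
| $0.1$ | $1.23\times10^3$ | at most $27.6$ |
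| $0.01$ | $1.52\times10^5$ | at most $32.4$ |

Table 2: Samples per non-zero element, $m/k$, for Gaussian coefficients as $\mathsf{SNR}\to\infty$. At finite SNR, add $(\Lambda-1)/\mathsf{SNR}$ to both columns.

At $\alpha=0.01$ and high SNR, MC needs about $15n$ samples, while $0.0033n$ suffice for one pass of SMC. At low SNR the common term dominates, and the ratio of the two rates tends to one.

## 5 Proofs

We first analyze SMC. For the converse, we run an arbitrary estimator alongside SMC and bound the information about the signal that the two can retain together. The bound nearly equals the information that SMC holds alone, so the other estimator adds almost nothing.

We use two standard facts.

- For a non-constant input of finite variance, $\mathsf{mmse}$ is continuous and strictly decreasing on $[0,\infty)$ and smooth on $(0,\infty)$, and $I'=\mathsf{mmse}/2$ [13], [14].
- The Donsker–Varadhan inequality states that $\mathbb E_{\nu}f\le D(\nu\|q)+\log\mathbb E_qe^f$ for probability measures $\nu$ and $q$.

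### 5.1 The Scalar Recursion

In the converse, large coefficients will be revealed to SMC. Put $\Theta=X\mathbf 1(|X|>M)$, and define $\boldsymbol\Theta$ elementwise from the signal in the same way. We allow $M=\infty$, which reveals nothing, and any finite $M$ with $\mathbb P(|X|=M)=0$ and $\mathbb P(0<|X|\le M)>0$.

A subscript $M$ on $I$ or $\mathsf{mmse}$ denotes conditioning on $\Theta$. *SMC at level $M$* uses $\mathsf{mmse}_M$ in (6), and in place of $\eta$ it uses the mean of

$$q(dx\mid u,\theta;\gamma)\;\propto\;e^{ux-\gamma x^2/2}\,\mathbb P(X\in dx\mid\Theta=\theta).\tag{11}$$

Applying the estimator for $\Theta=0$ regardless of $\Theta$ shows that

$$0\le\mathsf{mmse}(\gamma)-\mathsf{mmse}_M(\gamma)\le4\,\mathbb E\big[X^2\mathbf 1(|X|>M)\big].\tag{12}$$

For $\theta=0$ and $\gamma>0$, the normalizing constant in (11) is at least $1-\Omega$, and the exponential is at most one when $|x|\ge2|u|/\gamma$. Hence

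$$\int x^2\,q(dx\mid u,0;\gamma)\le\frac{4u^2}{\gamma^2}+\frac{\mathbb E[X^2\mid\Theta=0]}{1-\Omega}.\tag{13}$$

So the posterior mean grows at most linearly in $u$. Its derivative, which is the posterior variance, grows at most quadratically.

By induction in (6), the $\gamma_t$ increase strictly. We define $c_t>0$ by

$$c_t^2=\gamma_t-\gamma_{t-1}=\delta(\lambda_t-\lambda_{t-J})\le\delta.\tag{14}$$

**Lemma 1.** *At each level $M$, equation (8) has a unique solution $\Gamma^M_\rho$, and $\gamma_{pJ}\to\Gamma_\rho^M(p)$ as $J\to\infty$. As $M\to\infty$, $\Gamma_\rho^M(p)\to\Gamma_\rho(p)$. The map $\rho\mapsto\Gamma_\rho(p)$ is a continuous increasing bijection of $(0,\infty)$.*

*Proof.* By (14), the linear interpolation of the points $(t/J,\gamma_t)$ is $\rho$-Lipschitz. It therefore has locally uniform limit points as $J\to\infty$, and each of them solves (8).

On $[0,1]$ the equation is $\Gamma'=\rho/(1+\mathsf{mmse}_M(\Gamma))$. Separating variables determines the solution:

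$$\Gamma(\tau)+2I_M(\Gamma(\tau))=\rho\tau.\tag{15}$$

For $\tau\ge1$, any solution lies in $[\rho/(1+\Omega P),\rho]$. There $\mathsf{mmse}_M$ is Lipschitz, so Gronwall's inequality gives uniqueness.

The same compactness and uniqueness argument gives continuity in $\rho$ and, by (12), convergence as $M\to\infty$. Finally, induction in (6) shows that $\gamma_t/\rho$ is non-decreasing in $\rho$. Together with the bounds just stated, this proves the last claim. ∎

### 5.2 Analysis of SMC

Write $i\preceq t$ if $1\le i\le t$ and $i\equiv t\pmod J$, and write $i\prec t$ if in addition $i\neq t$. Let $\mathbf v_t=\mathbf x-\boldsymbol\mu_t$. The next proof uses the Gaussian conditioning method of Bolthausen [15] and Bayati and Montanari [5].

**Lemma 2.** *Fix $p$, $J$ and $M$. Suppose that the empirical distribution and second moment of $\mathbf x$ converge in probability to those of $X$. Then there are independent standard Gaussian vectors $\mathbf z_1,\dots,\mathbf z_T$, independent of $\mathbf x$, such that*

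$$\mathbf u_t\approx\gamma_t\mathbf x+\sum_{i\le t}c_i\mathbf z_i.\tag{16}$$

*Moreover, for $i\preceq t$, in probability,*

$$\frac{\langle\mathbf v_i,\mathbf v_t\rangle}n\to e_t,\qquad\frac{\langle\mathbf r_i,\mathbf r_t\rangle}\ell\to\frac1{\lambda_t},\qquad\frac{\langle\mathbf W_t,\mathbf r_t\rangle}\ell\to1.\tag{17}$$

*Proof.* Condition on $\mathbf x$ and $\mathbf W$. Since $\mathbf Y_t-\mathbf A_t\boldsymbol\mu_t=\mathbf W_t+\mathbf A_t\mathbf v_t$, the recursion uses the matrix only through the products $\mathbf A_1\mathbf v_1,\mathbf A_1^T\mathbf r_1,\mathbf A_2\mathbf v_2,\dots$. In each product the vector is determined by the earlier products.

Within each block, apply Gram–Schmidt to the $\mathbf v_i$ and to the $\mathbf r_i$, obtaining $\hat{\mathbf v}_i$ and $\hat{\mathbf r}_i$. In case of linear dependence, choose any new orthogonal direction.

Given the earlier products, the part of $\mathbf A_t$ orthogonal on both sides to the directions already used retains its Gaussian law. After adding auxiliary randomness, we therefore have standard Gaussian vectors $\mathbf g_t\in\mathbb R^\ell$ and $\mathbf z_t\in\mathbb R^n$, each independent of everything before it, with

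$$\sqrt n\,\mathbf A_t\hat{\mathbf v}_t-\mathbf g_t\in\operatorname{span}\{\hat{\mathbf r}_i:i\prec t\},\qquad\sqrt n\,\mathbf A_t^T\hat{\mathbf r}_t-\mathbf z_t\in\operatorname{span}\{\hat{\mathbf v}_i:i\preceq t\}.$$

For $i,j\preceq t$, it follows that $\sqrt n\langle\hat{\mathbf r}_i,\mathbf A_t\hat{\mathbf v}_j\rangle$ equals $\langle\mathbf z_i,\hat{\mathbf v}_j\rangle$ if $i\prec j$, and equals $\langle\mathbf g_j,\hat{\mathbf r}_i\rangle$ if $j\preceq i$. In each case the other of these two inner products is standard normal, and so is bounded in probability. Provided $\|\mathbf v_t\|$ and $\|\mathbf r_t\|$, respectively, are of order $\sqrt n$, linearity gives

$$\mathbf A_t\mathbf v_t\approx\frac1{\sqrt n}\sum_{i\preceq t}\langle\hat{\mathbf v}_i,\mathbf v_t\rangle\mathbf g_i+\frac1{\sqrt n}\sum_{i\prec t}\langle\mathbf z_i,\mathbf v_t\rangle\hat{\mathbf r}_i,\tag{18}$$

$$\mathbf A_t^T\mathbf r_t\approx\frac1{\sqrt n}\sum_{i\preceq t}\langle\hat{\mathbf r}_i,\mathbf r_t\rangle\mathbf z_i+\frac1{\sqrt n}\sum_{i\preceq t}\langle\mathbf g_i,\mathbf r_t\rangle\hat{\mathbf v}_i.\tag{19}$$

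We prove (16) and (17) by induction, together with

$$\mathbf r_t\approx\mathbf W_t+\frac1{\sqrt n}\sum_{i\preceq t}\langle\hat{\mathbf v}_i,\mathbf v_t\rangle\mathbf g_i,\qquad\lambda_t\mathbf r_t\approx\sqrt n\sum_{i\preceq t}c_i\hat{\mathbf r}_i.\tag{20}$$

Assume these statements before step $t$. By (16) and the law of large numbers, the joint empirical distribution of $\mathbf x$ and $(\mathbf z_i,\mathbf u_i)_{i<t}$ converges, with second moments, to the law of $X$ and $(Z_i,U_i)_{i<t}$. Here $U_i=\gamma_iX+\sum_{j\le i}c_jZ_j$.

The posterior mean, as a function of $(x,u)$, is continuous off the null set $\{|x|=M\}$ and has linear growth by (13). Normalized inner products involving $\mathbf v_1,\dots,\mathbf v_t$ therefore converge to the corresponding expectations for $V_i=X-\mathbb E[X\mid\Theta,U_{i-1}]$.

The pair $(\Theta,U_{t-1})$ is sufficient for $X$ given $(\Theta,U_1,\dots,U_{t-1})$. Orthogonality then gives $\mathbb E[V_iV_t]=e_t$ for $i\le t$, as well as $\mathbb E[U_{t-1}V_t]=0$ and $\mathbb E[XV_t]=e_t$. For $i<t$ we have

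$$\mathbb E[Z_i\mid X,U_{t-1}]=c_i\big(U_{t-1}/\gamma_{t-1}-X\big),$$

and hence $\mathbb E[Z_iV_t]=-c_ie_t$.

By (20) at step $t-J$, the second sum in (18) is therefore $\approx-e_t\lambda_{t-J}\mathbf r_{t-J}$. This cancels the last term of $\mathbf r_t$ in (7) and proves the first part of (20). The vectors $\mathbf W_t$ and $\mathbf g_i$ are independent standard Gaussians, so (17) follows.

By (17), the increments $\lambda_i\mathbf r_i-\lambda_{i-J}\mathbf r_{i-J}$ for $i\preceq t$ are asymptotically orthogonal, with squared norms $nc_i^2+o(n)$. This proves the second part of (20). Substituting both parts into (19) yields

$$\lambda_t\big(\mathbf A_t^T\mathbf r_t+\delta\boldsymbol\mu_t\big)\approx\delta\lambda_t\mathbf x+\sum_{i\preceq t}c_i\mathbf z_i.$$

Summing over the last $J$ steps gives (16). ∎

*Finite precision.* With probability tending to one, $\|\mathbf A\|=O(1)$ and all vectors in (7) have norm $O(\sqrt n)$. By (13), each step then magnifies an error by at most a polynomial in $n$. The number of steps is fixed, so $O(\log n)$ bits per stored number keep every iterate within distance one of its exact value. Lemma 2 thus also holds for an implementation with $O(n\log n)$ bits.

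### 5.3 Proof of Theorem 1(a)

Take $M=\infty$, and use Lemma 1 to choose $J$ with $\gamma_T>\gamma_\alpha$. Because $\eta$ is odd, changing the signs of $x_j$ and of column $j$ changes only the signs of the $j$th entries of $\mathbf u_t$ and $\boldsymbol\mu_t$. We may therefore give the coefficients independent uniform signs, after which Lemma 2 applies.

By (4), there is a threshold $t'$ slightly above $t_\alpha$ such that

$$\int G(\sqrt{\gamma_Tu},t')\,dF(u)<\alpha,\qquad2(1-\Omega)Q(t')<\alpha\Omega.$$

By (16), with probability tending to one the set $\{j:|u_{T,j}|>t'\sqrt{\gamma_T}\}$ has fewer than $\alpha k$ errors of each type. The SMC estimate either contains this set or is contained in it, so one of its two error counts is below $\alpha k$. These two counts are equal because the estimate has size $k$. ∎

### 5.4 Two Information Inequalities

The first inequality is standard. It controls a posterior that is close to a bounded product measure.

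**Lemma 3.** *Let side information $\mathcal G$ determine a product measure $q$ on $\mathbb R^n$ with mean $\boldsymbol\mu$, each of whose factors is supported on an interval of length $2M$. Put $\Delta=\mathbb E\,D(P_{\mathbf X|\mathcal G}\|q)$. Let $\boldsymbol\Pi$ be a random orthogonal projection of rank at most $N$, conditionally independent of $\mathbf X$ given $\mathcal G$. Then*

$$\mathbb E\big\|\mathbb E[\mathbf X|\mathcal G]-\boldsymbol\mu\big\|^2\le2M^2\Delta,\qquad\mathbb E\|\boldsymbol\Pi(\mathbf X-\boldsymbol\mu)\|^2\le4M^2(\Delta+N).$$

*Proof.* Condition on $\mathcal G$ and $\boldsymbol\Pi$. Hoeffding's lemma gives $\mathbb E_qe^{\langle\mathbf h,\mathbf X-\boldsymbol\mu\rangle}\le e^{M^2\|\mathbf h\|^2/2}$. The first claim follows from the Donsker–Varadhan inequality on optimizing $\mathbf h$.

For the second, take $\mathbf h=\boldsymbol\Pi\mathbf g/(\sqrt2M)$ and average over a standard Gaussian vector $\mathbf g$. This gives

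$$\mathbb E_q\exp\big(\|\boldsymbol\Pi(\mathbf X-\boldsymbol\mu)\|^2/(4M^2)\big)\le2^{N/2}.$$

Apply the Donsker–Varadhan inequality again. ∎

The memory constraint enters through the next lemma, which bounds from below the information in a block that a short summary must leave behind. The proof uses conditionally independent copies drawn from a posterior. Posterior copies are also used for memory lower bounds in [12].

**Lemma 4.** *Let the data $\mathcal D$ include an $\ell\times n$ matrix $\mathbf A$ with i.i.d. $\mathcal N(0,1/n)$ entries, where $\ell/n\to\delta$. Let $N\to\infty$, and let $\mathcal S$ satisfy $I(\mathbf A;\mathcal S)=o(nN)$. Fix $0<\lambda<\lambda'\le1$. Suppose that a random vector $\mathbf d$ satisfies the following.*

*(i) $\|\mathbf d\|^2/n$ is bounded by a constant and tends to $1/\lambda-1/\lambda'$ in probability.*

*(ii) $\mathbb E\|\mathbf A\mathbf d-\mathbf f\|^2/\ell\to(\lambda'-\lambda)/\lambda'^2$ for some function $\mathbf f$ of $(\mathcal S,\mathcal D)$.*

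*(iii) $\mathbb E\|\boldsymbol\Pi\mathbf d\|^2\le\kappa_nn$ for every orthogonal projection $\boldsymbol\Pi$ of rank at most $N$ that is conditionally independent of $\mathbf d$ given $(\mathcal S,\mathcal D)$.*

*Then, with $\psi(v)=v-1-\log v$,*

$$I(\mathbf d;\mathcal D\mid\mathcal S)\ge\frac\ell2\big(\psi(\lambda/\lambda')-\kappa_n\big)-o(n).$$

*Proof.* Draw $\mathbf d^1,\dots,\mathbf d^N$ independently from the conditional law of $\mathbf d$ given $(\mathcal S,\mathcal D)$. Let $\bar{\mathbf d}$ be their average, and let $\mathbf B$ have columns $\mathbf d^a-\bar{\mathbf d}$. By the chain rule and conditional independence,

$$I(\mathbf A;\mathbf B)\le I(\mathbf A;\mathcal S)+I(\mathbf d^1,\dots,\mathbf d^N;\mathcal D\mid\mathcal S)\le o(nN)+N\,I(\mathbf d;\mathcal D\mid\mathcal S).\tag{21}$$

To bound the left side from below, compare the law of $\mathbf A$ given $\mathbf B$ with its Gaussian marginal. The Donsker–Varadhan inequality with test function $-\frac{\lambda'}2\|\mathbf A\mathbf B\|_F^2$ gives

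$$I(\mathbf A;\mathbf B)\ge\frac\ell2\,\mathbb E\log\det\Big(\mathbf I+\frac{\lambda'}n\mathbf B\mathbf B^T\Big)-\frac{\lambda'}2\,\mathbb E\|\mathbf A\mathbf B\|_F^2.\tag{22}$$

An average minimizes the sum of squared distances, so $\|\mathbf A\mathbf B\|_F^2\le\sum_a\|\mathbf A\mathbf d^a-\mathbf f\|^2$. By (ii), the subtracted term in (22) is at most $\frac{N\ell}2(1-\lambda/\lambda'+o(1))$.

Next, $\mathbf B\mathbf B^T=\sum_a\mathbf d^a(\mathbf d^a)^T-N\bar{\mathbf d}\bar{\mathbf d}^T$. By (i), dropping the last term increases the log determinant by at most $\log(1+N\|\bar{\mathbf d}\|^2/n)=o(N)$.

Let $\boldsymbol\Pi_a$ project onto the span of $\mathbf d^1,\dots,\mathbf d^{a-1}$. The inverse of $\mathbf I+\frac{\lambda'}n\sum_{j<a}\mathbf d^j(\mathbf d^j)^T$ dominates $\mathbf I-\boldsymbol\Pi_a$. Adding one vector at a time therefore gives

$$\begin{aligned}\log\det\Big(\mathbf I+\frac{\lambda'}n\sum_a\mathbf d^a(\mathbf d^a)^T\Big)&\ge\sum_a\log\Big(1+\frac{\lambda'}n\|(\mathbf I-\boldsymbol\Pi_a)\mathbf d^a\|^2\Big)\\&\ge\sum_a\Big[\log\Big(1+\frac{\lambda'}n\|\mathbf d^a\|^2\Big)-\frac{\|\boldsymbol\Pi_a\mathbf d^a\|^2}n\Big].\end{aligned}$$

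By (i) and (iii), the expectation is at least $N(\log(\lambda'/\lambda)-\kappa_n-o(1))$. Insert these bounds in (22), compare with (21), and divide by $N$. ∎

### 5.5 Proof of Theorem 1(b)

By fixing a seed for each $n$, we may assume that the estimator is deterministic. Fix $J$ and a finite level $M$, and run the finite precision version of SMC at level $M$ alongside the estimator. Below, $C$ denotes constants that may depend on $p,\rho,\Omega,F,M$, but not on $J$ or $n$. The terms $o(\cdot)$ refer to $n\to\infty$ with $J$ fixed.

Let $\mathcal D_t=(\mathbf A_t,\mathbf Y_t)$. Let $\mathcal S_t$ consist of $\boldsymbol\Theta$ and the states of both algorithms at the ends of steps $1,\dots,t$. Thus $\mathcal S_t$ is a function of $(\mathcal S_{t-1},\mathcal D_t)$.

Put $N=\lceil\sqrt{b+n\log n}\,\rceil=o(n)$. Since $\boldsymbol\Theta$ is independent of the matrix, $I(\mathbf A_t;\mathcal S_t)=O(b+n\log n)=o(nN)$.

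**Step 1: The excess information.** Let $q_t$ be the product of the measures (11) with parameters $(u_{t,j},\Theta_j;\gamma_t)$, and from now on let $\boldsymbol\mu_{t+1}$ denote its exact mean. In this definition we replace the stored $\mathbf u_t$ by zero if $\|\mathbf u_t\|/\sqrt n$ exceeds a large constant. This event has vanishing probability, so Lemma 2 remains valid and (7) holds up to $\approx$. Define

$$\varepsilon_t=\frac1n\,\mathbb E\,D(P_{\mathbf X|\mathcal S_t}\|q_t).$$

The law of $\mathbf X$ is that of $n$ independent copies of $X$, conditioned on having $k$ non-zero entries. The conditioning event has probability $e^{-o(n)}$, so the chain rule gives $\varepsilon_0=o(1)$.

The quantity $\frac1n\log\frac{dq_t}{dq_0}(\mathbf X)$ is bounded, and by (16) it tends to $I_M(\gamma_t)$ in probability. Hence

$$\varepsilon_t=\frac1nI(\mathbf X;\mathcal S_t\mid\boldsymbol\Theta)-I_M(\gamma_t)+o(1).\tag{23}$$

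**Step 2: An identity for the retained information.** Put

$$a_i=I(\mathbf X;\mathcal D_i\mid\mathcal S_{i-1}),\qquad a_i'=I(\mathbf X;\mathcal D_i\mid\mathcal S_i),\qquad h_i=I(\mathcal S_{i+J-1};\mathcal D_i\mid\mathcal S_i).$$

The information gained at step $i$ is $I(\mathbf X;\mathcal S_i\mid\mathcal S_{i-1})=a_i-a_i'$.

Given $\mathbf X$, the $J$ blocks are independent. Fixing the value of $\mathcal S_i$ restricts them to a product set, so they remain independent given $(\mathbf X,\mathcal S_i)$. This is the rectangle property of communication protocols [16].

Now $\mathcal S_{i+J-1}$ is a function of $\mathcal S_i$ and the blocks other than $\mathcal D_i$. It is therefore independent of $\mathcal D_i$ given $(\mathbf X,\mathcal S_i)$. Expanding $I(\mathbf X,\mathcal S_{i+J-1};\mathcal D_i\mid\mathcal S_i)$ in both orders, and using $\mathcal D_{i+J}=\mathcal D_i$, gives $a_{i+J}=a_i'-h_i$. Summing the gains, we obtain

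$$I(\mathbf X;\mathcal S_t\mid\boldsymbol\Theta)=\sum_{i\le\min(t,J)}a_i\;-\sum_{i\le t-J}h_i\;-\sum_{t-J<i\le t}a_i',\tag{24}$$

where all indices are positive.

During the first pass, $(\mathbf A_i,\mathbf W_i)$ is independent of $(\mathbf X,\mathcal S_{i-1})$. The Gaussian maximum entropy bound for $\mathbf Y_i-\mathbf A_i\boldsymbol\mu_i$ then gives

$$a_i\le\frac\ell2\log\Big(1+\frac{\mathbb E\|\mathbf v_i\|^2}n\Big)=\frac\ell2\log\frac1{\lambda_i}+o(n),\qquad i\le J.\tag{25}$$

Since $a_{i+J}\le a_i'\le a_i$, we also have $a_i\le C\delta n+o(n)$ for every $i$.

**Step 3: The information left behind.** We claim that

$$a_i'\ge\frac\ell2\Big(\psi(\lambda_i)-C(\varepsilon_{i-1}+\delta)\Big)-o(n),\tag{26}$$

$$h_i\ge\frac\ell2\Big(\psi(\lambda_i/\lambda_{i+J})-C(\varepsilon_{i-1}+\varepsilon_{i+J-1}+\delta)\Big)-o(n).\tag{27}$$

We apply Lemma 4 to $(\mathcal S_i,\mathcal D_i)$ with $\lambda=\lambda_i$ and the following choices.

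- For (26), take $\mathbf d=\mathbf X-\boldsymbol\mu_i$ and $\lambda'=1$.
- For (27), take $\mathbf d=\boldsymbol\mu_{i+J}-\boldsymbol\mu_i$ and $\lambda'=\lambda_{i+J}$.

By data processing, $I(\mathbf d;\mathcal D_i\mid\mathcal S_i)$ is at most $a_i'$ in the first case and at most $h_i$ in the second. The entries of $\mathbf d$ are bounded by $2M$, so condition (i) follows from (17).

For condition (ii), take $\mathbf f=\mathbf Y_i-\mathbf A_i\boldsymbol\mu_i-\lambda_i\mathbf r_i$, replaced by zero if $\|\mathbf f\|/\sqrt n$ exceeds a large constant. In the two cases, respectively,

$$\mathbf A_i\mathbf d-\mathbf f\approx\lambda_i\mathbf r_i-\mathbf W_i,\qquad\mathbf A_i\mathbf d-\mathbf f\approx\frac{\lambda_i}{\lambda_{i+J}}\mathbf r_i-\mathbf r_{i+J}.$$

The second relation uses (7) and $1+e_{i+J}=1/\lambda_{i+J}$. By (17), in both cases $\|\mathbf A_i\mathbf d-\mathbf f\|^2/\ell\to(\lambda'-\lambda)/\lambda'^2$ in probability. This ratio is at most a constant multiple of $1+\|\mathbf A_i\|^2$, which is uniformly integrable. So the expectations converge as well.

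For condition (iii), note that $(\mathcal S_i,\mathcal D_i)$ carries the same information as $\mathcal G_i=(\mathcal S_{i-1},\mathcal D_i)$, and that

$$\mathbb E\,D(P_{\mathbf X|\mathcal G_i}\|q_{i-1})=n\varepsilon_{i-1}+a_i.$$

We may realize $\boldsymbol\Pi$ to be independent of the signal and all the blocks given $\mathcal G_i$, since this does not change the joint law of $(\boldsymbol\Pi,\mathbf d)$. Lemma 3 gives

$$\mathbb E\|\boldsymbol\Pi(\mathbf X-\boldsymbol\mu_i)\|^2\le Cn(\varepsilon_{i-1}+\delta)+o(n),\tag{28}$$

which proves (26).

For (27), let $\mathbf m=\mathbb E[\mathbf X\mid\mathcal G_{i+J}]$. Because $\mathcal G_{i+J}$ contains $\mathcal G_i$, we also have $\mathbf m=\mathbb E[\mathbf X\mid\mathcal G_{i+J},\boldsymbol\Pi]$. By Jensen's inequality, (28) holds with $\mathbf m$ in place of $\mathbf X$. Lemma 3 also gives

$$\mathbb E\|\mathbf m-\boldsymbol\mu_{i+J}\|^2\le Cn(\varepsilon_{i+J-1}+\delta)+o(n).$$

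The bound $\|\boldsymbol\Pi\mathbf d\|^2\le2\|\boldsymbol\Pi(\mathbf m-\boldsymbol\mu_i)\|^2+2\|\mathbf m-\boldsymbol\mu_{i+J}\|^2$ now verifies (iii) and proves (27).

**Step 4: The excess information is small.** Substitute (25)–(27) into (24). The logarithms cancel along the visits to each block. Up to $o(n)$, the remaining main terms are

$$\frac\ell2\Big[\sum_{i\le t-J}\Big(1-\frac{\lambda_i}{\lambda_{i+J}}\Big)+\sum_{t-J<i\le t}(1-\lambda_i)\Big]=\frac\ell2\sum_{i\le t}e_i(\lambda_i-\lambda_{i-J}).$$

The equality follows by summing $e_i(\lambda_i-\lambda_{i-J})=(1-\lambda_{i-J}/\lambda_i)-(\lambda_i-\lambda_{i-J})$.

By (14), this expression divided by $n$ tends to

$$\frac12\sum_{i\le t}\mathsf{mmse}_M(\gamma_{i-1})(\gamma_i-\gamma_{i-1})\;\le\;I_M(\gamma_t)+\frac{\delta\,\Omega P}2.$$

The inequality holds because the sum is a Riemann sum, with mesh at most $\delta$, of a monotone function with values in $[0,\Omega P]$.

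Let $\bar\varepsilon_t=\limsup_n\varepsilon_t$. Using (23) and $T\delta=p\rho$, we conclude that

$$\bar\varepsilon_t\le C\delta+C\delta\sum_{i<t}\bar\varepsilon_i.$$

Since $\bar\varepsilon_0=0$, induction gives

$$\bar\varepsilon_T\le C\delta\,e^{Cp\rho}.\tag{29}$$

**Step 5: From information to distortion.** In the scalar channel with $\gamma>0$, the probability $\mathbb P(X\neq0\mid\sqrt\gamma X+Z=y)$ is strictly increasing in $|y|$, because $X$ is symmetric. Let $c\in(0,1)$ be its value at $\gamma=\gamma_\alpha$ and $y=t_\alpha$. Define

$$\Phi(\gamma)=\max_{\varphi:\mathbb R\to\{0,1\}}\mathbb E\big[(\mathbf 1(X\ne0)-c)\,\varphi(\sqrt\gamma X+Z)\big].$$

The maximum is attained by a threshold test on $|y|$. At $\gamma_\alpha$ the only optimal threshold is $t_\alpha$, and (4) gives $\Phi(\gamma_\alpha)=\Omega(1-\alpha-c)$.

The value of each threshold test is non-decreasing in $\gamma$, and strictly increasing for the threshold $t_\alpha$. Hence $\Phi$ is non-decreasing, and $\Phi(\gamma')<\Phi(\gamma_\alpha)$ whenever $0<\gamma'<\gamma_\alpha$.

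Fix $\gamma'\in(\Gamma_\rho(p),\gamma_\alpha)$ and put $3\zeta=\Phi(\gamma_\alpha)-\Phi(\gamma')>0$. By Lemma 1, we can choose $M$ so that $\mathbb P(|X|>M)<\zeta$ and $\gamma_T<\gamma'$ for all large $J$. Allowing the test to use $\Theta$ raises its optimal value by at most $\mathbb P(|X|>M)$.

Let $\pi_j=q_T(x_j\neq0)$. By (16), $\frac1n\sum_j\max(\pi_j-c,0)$ converges in probability to this optimal value at $\gamma_T$. The limit is therefore less than $\Phi(\gamma_\alpha)-2\zeta$.

On the other hand, a successful estimate satisfies

$$\sum_{j\in\hat{\underline K}}\big(\mathbf 1(X_j\ne0)-c\big)\ge(1-c)(1-\alpha)k-c\alpha k=n\Phi(\gamma_\alpha)+o(n).$$

Outside an event of vanishing probability, success thus implies the event

$$\mathcal E=\Big\{\sum_{j\in\hat{\underline K}}\big(\mathbf 1(X_j\ne0)-\pi_j\big)\ge\zeta n\Big\}.$$

The set $\hat{\underline K}$ is a function of $\mathcal S_T$. If $\mathbf X$ had conditional law $q_T$ given $\mathcal S_T$, Hoeffding's inequality would bound the probability of $\mathcal E$ by $e^{-2\zeta^2n}$. Under the true law, data processing for relative entropy therefore gives

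$$\mathbb P(\mathcal E)\le\frac{n\varepsilon_T+\log2}{2\zeta^2n}.$$

By (29), the upper limit of the success probability is at most $C\rho e^{Cp\rho}/(2\zeta^2J)$. The estimator, $C$ and $\zeta$ do not depend on $J$. Letting $J\to\infty$ proves (b).

It remains to deduce (9). I.i.d. coefficients form an admissible sequence almost surely. By dominated convergence, an estimator that succeeded on every admissible sequence when $\Gamma_\rho(p)<\gamma_\alpha$ would contradict (b). Together with (a) and Lemma 1, this shows that $\rho_p(\alpha)$ is the unique solution of $\Gamma_\rho(p)=\gamma_\alpha$, which is (9). ∎

### 5.6 Proofs of the Corollaries

*Corollary 1.* The equality is (15) at $\tau=1$ and $M=\infty$. The first inequality is the Gaussian capacity bound, and the second is $\log(1+x)<x$. ∎

*Corollary 2.* For Gaussian coefficients, (4) reads $1-2Q(t_\alpha/\sqrt{1+\gamma_\alpha P})=\alpha$, so $1+\gamma_\alpha P=\Lambda$. By the chain rule,

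$$I(\gamma)=I\big(\mathbf 1(X\ne0);\sqrt\gamma X+Z\big)+\frac\Omega2\log(1+\gamma P).$$

The first term lies in $[0,H_b(\Omega)]$. Now apply Corollary 1 and (5). ∎

*Corollary 3.* The function $\Gamma_\rho$ is non-decreasing by (14), and strictly increasing on $[0,1]$ by (15). For $\tau>1$,

$$\Gamma_\rho'(\tau)=\rho\big[\lambda(\Gamma_\rho(\tau))-\lambda(\Gamma_\rho(\tau-1))\big].$$

Induction over unit intervals shows that $\Gamma_\rho$ is strictly increasing everywhere. Hence $\rho_{p+1}(\alpha)<\rho_p(\alpha)$. Equation (8) also gives $\Gamma_\rho(p)>\rho\lambda(\Gamma_\rho(p-1))$, so $\Gamma_\rho(p)>\gamma^{(p)}$ by induction.

As $\tau\to\infty$, $\Gamma_\rho(\tau)$ tends to a solution of $\gamma=\rho\lambda(\gamma)$. By induction in (6) it never exceeds the smallest solution, so that solution is its limit. The smallest solution exceeds $\gamma_\alpha$ exactly when $\rho$ exceeds the maximum in (10). ∎
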